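# Two-stage Inference for the Sample Local Average Treatment Effect without Loss of Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage procedure for the local average treatment effect reports the Wald interval if a first-stage rule judges the instrument strong, and the Fieller–Anderson–Rubin (FAR) set otherwise. We determine when this can be done without losing coverage, allowing arbitrary first-stage rules. We work first in the Gaussian weak-instrument limit with one instrument and known covariance.

The rules that can safely switch from the FAR set to every conditionally valid set are essentially the nondecreasing functions of the *joint* statistic for the two intention-to-treat effects. If the effect lies in a known bounded interval, a closed-form threshold for this statistic gives a 95% two-stage procedure with no undercoverage at any instrument strength. For other levels we locate the boundary between possibility and impossibility. If the effect is unrestricted, every rule that selects the Wald interval with positive probability undercovers, and we find the asymptotically exact price of a small tolerance for undercoverage.

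Under fourth-moment and nondegeneracy conditions, the 95% procedure is asymptotically valid for the sample effect under complete randomization, and under rerandomization with regression adjustment.

## 1 Introduction

When participants in an experiment do not comply with their assignment, the usual estimand is the local average treatment effect (LATE) of Imbens and Angrist (1994). Two confidence sets for it are in common use. The Wald interval is familiar and short, but it can undercover when compliers are few. The FAR set (Fieller, 1954; Anderson and Rubin, 1949) is valid at any instrument strength, but it is longer and can be unbounded. Li and Ding (2017) and Kang et al. (2018) justify the FAR set for the sample LATE. It is natural to let the data choose between the two.

Zhong, Johansson and Zhang (2024), henceforth ZJZ, propose such a choice for the sample LATE. They report the Wald interval when a test shows that the fraction of compliers exceeds a fixed value $p_+$. Their threshold for the first-stage $t$-statistic therefore diverges, and in the weak-instrument limit the Wald interval is never selected. At fixed sample sizes their simulations show some undercoverage.

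In the super-population literature, Stock and Yogo (2005) and Andrews (2018) keep the loss of coverage below a positive tolerance. Lee et al. (2020, 2022) find that no threshold for the first-stage $F$-statistic makes the Wald/FAR hybrid a 5% test. They also find numerically that the Wald interval needs no protection when the endogeneity correlation $\rho$ satisfies $|\rho|\le 0.565$. Angrist and Kolesár (2024) use plausible effect sizes to bound $\rho$, an idea we borrow. Lee et al. (2023) replace both sets by a third one with adjusted critical values. To our knowledge, none of this work says whether some other first stage avoids the loss, or how small the loss can be.

We answer both questions in the limit problem. Let $z$ be the two-sided normal critical value and $\varphi$ the standard normal density.

1. The first stage should test both intention-to-treat effects jointly. Essentially no other rule is safe for switching to every conditionally valid set (Theorem 1).
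2. If the effect has a known bounded range, then $|\rho|\le\bar\rho<1$. A procedure that never undercovers and selects the Wald interval under strong instruments exists if $\bar\rho^2(z^2-3)<1$. It does not exist if $\bar\rho^2(z^2-3)>1$ (Theorem 2). At the 95% level it always exists, and it has a closed form.
3. If the effect is unrestricted, no rule can select the Wald interval without undercovering somewhere (Theorem 3).
4. If undercoverage $\delta\to0$ is tolerated in that case, the least concentration parameter beyond which the Wald interval can be selected with probability $\beta$ is asymptotic to $\beta z^5\varphi(z)/\delta$. Thresholds for $F$ need order $\delta^{-2}$ (Theorem 4).

Theorems 5 and 6 carry the 95% procedure and the impossibility result to randomized experiments. Our proofs use the conditioning statistic of Moreira (2003) and the relation between length and coverage of Pratt (1961).

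Sections 2 and 3 give the estimand and the designs. Section 4 treats the limit problem, Section 5 treats randomized experiments, and Section 6 concludes. All proofs are in the Supplementary Materials.

## 2 The Sample LATE

Unit $i=1,\dots,n$ has assignment $Z_i\in\{0,1\}$. If assigned to arm $j$, it receives treatment $W_i(j)\in\{0,1\}$ and has outcome $Y_i(j)$. These potential values are fixed, and only the assignment is random. A complier is a unit with $W_i(1)>W_i(0)$.

**Assumption 1.** (i) $W_i(1)\ge W_i(0)$ for all $i$, and there is at least one complier. (ii) $Y_i(1)=Y_i(0)$ whenever $W_i(1)=W_i(0)$.

Let $\tau_Y$ and $\tau_W$ be the averages of $Y_i(1)-Y_i(0)$ and $W_i(1)-W_i(0)$. The sample LATE is the average effect among the compliers, $\tau=\tau_Y/\tau_W$.

## 3 Experimental Designs

Complete randomization (CRE) assigns a simple random sample of $n_1$ units to treatment and the other $n_0$ to control. Let $x_i\in\mathbb R^K$ be centered covariates with finite population covariance $\mathbb S_{xx}$, and let $\widehat\tau_x$ be their difference in means. Rerandomization (ReM; Morgan and Rubin, 2012) is CRE conditioned on $(n_1n_0/n)\,\widehat\tau_x^\top\mathbb S_{xx}^{-1}\widehat\tau_x\le a_0$, for a fixed $a_0>0$.

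Let $\widehat\tau_Y$ and $\widehat\tau_W$ be the coefficients on $Z_i$ in the least squares regressions of the observed $Y_i$ and $W_i$ on $(1,Z_i,x_i,Z_ix_i)$ (Lin, 2013). Let $V_Y,C_{YW},V_W$ be the entries of their Eicker–Huber–White covariance estimate. Taking $K=0$ gives CRE without regression adjustment.

## 4 Inference in the Limit Problem

### 4.1 Existing Inference Procedures

Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The FAR set is
$$\{t:(\widehat\tau_Y-t\widehat\tau_W)^2\le z^2(V_Y-2tC_{YW}+t^2V_W)\}.$$
With $\widehat\tau=\widehat\tau_Y/\widehat\tau_W$, the Wald interval is
$$\widehat\tau\pm z(V_Y-2\widehat\tau C_{YW}+\widehat\tau^2V_W)^{1/2}/|\widehat\tau_W|.$$
We take it to be the whole line if $\widehat\tau_W=0$. When $V_YV_W>C_{YW}^2$, define
$$T=\frac{\widehat\tau_W}{\sqrt{V_W}},\qquad X=\frac{\widehat\tau_Y-C_{YW}\widehat\tau_W/V_W}{\sqrt{V_Y-C_{YW}^2/V_W}},\qquad \theta(t)=\frac{tV_W-C_{YW}}{\sqrt{V_YV_W-C_{YW}^2}}.$$
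The first-stage statistic is $F=T^2$. The *joint statistic* is $J=T^2+X^2$, the usual quadratic form for testing $\tau_Y=\tau_W=0$. Write $R=\sqrt J$.

For a value $\theta$ on the rescaled axis, put
$$S=\frac{X-\theta T}{\sqrt{1+\theta^2}},\qquad Q=\frac{T+\theta X}{\sqrt{1+\theta^2}}.$$
Then $J=S^2+Q^2$ and $T=(Q-\theta S)/\sqrt{1+\theta^2}$. On this axis the FAR set and the Wald interval are
$$\mathcal F=\{\theta:|S|\le z\},\qquad \mathcal W=\{\theta:|X-\theta T||T|\le zR\}=\{\theta:|S||Q-\theta S|\le zR\}.\tag{1}$$
If $|T|\le z$, then $\mathcal F$ has infinite length, apart from a null set of samples. If $|T|>z$, the endpoints are
$$\mathcal F:\ \frac{XT\pm z\sqrt{J-z^2}}{T^2-z^2},\qquad\qquad \mathcal W:\ \frac XT\pm\frac{zR}{T^2}.\tag{2}$$
In that case $\sqrt{1-z^2/J}\ge\sqrt{1-z^2/T^2}>1-z^2/T^2$, so $\mathcal W$ is strictly shorter, as ZJZ note.

In the *limit problem* (Staiger and Stock, 1997) we observe
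$$\xi=(T,X)\sim N\big(\mu(1,\theta),I_2\big),\qquad \mu>0 .$$
Here $\mu^2$ is the concentration parameter. At the true $\theta$, the statistics $S\sim N(0,1)$ and $Q\sim N(\mu\sqrt{1+\theta^2},1)$ are independent. The endogeneity correlation is $\rho=\operatorname{corr}(S,T)=-\theta/\sqrt{1+\theta^2}$.

A *first-stage rule* is any measurable $w:\mathbb R^2\to[0,1]$. The associated procedure reports $\mathcal W$ with probability $w(\xi)$ and $\mathcal F$ otherwise. Its coverage is $1-\alpha-U_w(\theta,\mu)$, where
$$U_w(\theta,\mu)=E_{\theta,\mu}\big[w(\xi)\,(1\{\theta\in\mathcal F\}-1\{\theta\in\mathcal W\})\big].$$
We call $w$ *valid on* $\Theta$ if $U_w\le0$ for all $\theta\in\Theta$ and $\mu>0$. We write $\delta(w)=\sup_{\theta\in\mathbb R,\mu>0}U_w$.

The usual rules threshold $T$. Part (i) below is essentially the calculation of Lee et al. (2020). Part (ii) shows that a high threshold undercovers even when $\theta$ is known to be bounded.

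**Proposition 1.** Let $w=1\{|T|>t_0\}$ or $w=1\{T>t_0\}$, with $t_0\ge z$.

(i) $\delta(w)=\Phi(z)-\Phi\{zt_0/(t_0+z)\}$. This is asymptotic to $z^2\varphi(z)/t_0$ as $t_0\to\infty$.

(ii) For fixed $\theta\ne0$, $\ t_0\,U_w(\theta,t_0)\to z^2\varphi(z)|\rho|\{2\Phi(z|\theta|)-1\}>0$ as $t_0\to\infty$.

At the 95% level, the rule $F>10$ has $\delta(w)\approx0.088$. The rule of ZJZ corresponds to $t_0=z_\gamma+p_+/\sqrt{V_W}$, where $z_\gamma$ is their first-stage critical value.

### 4.2 Safe First-stage Rules

The loss in Proposition 1 is caused partly by the act of choosing. To isolate this cause, we first replace the Wald interval by a set that is itself valid.

Call a possibly randomized confidence set $\mathcal C$ *conditionally valid* if $\Pr(\theta\in\mathcal C\mid Q)\ge1-\alpha$ almost surely, for every true $\theta$. The conditional procedures of Moreira (2003) have this property. Call a rule $w$ *safe* if, for every conditionally valid $\mathcal C$, reporting $\mathcal C$ with probability $w(\xi)$ and $\mathcal F$ otherwise gives coverage at least $1-\alpha$ at all $(\theta,\mu)$.

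**Theorem 1.** A rule $w$ is safe if and only if there is a nondecreasing function $g$ on $(z,\infty)$ such that, almost everywhere, $w=g(R)$ on $\{R>z\}$ and $w\le g(z+)$ on $\{R\le z\}$.

The disc $\{R\le z\}$ is where $\mathcal F$ is the whole line. Outside it, a safe rule depends on the data only through the joint statistic. In particular, no nonconstant function of $F$ is safe.

The reason is that, given $Q$, the joint statistic increases with $|S|$. A safe rule therefore abandons the FAR set most readily in the samples where the FAR set misses.

### 4.3 A Two-stage Procedure

The Wald interval is not conditionally valid for all $Q$. The argument behind Theorem 1 needs this property only for large $|Q|$, which leads to the following result.

**Theorem 2.** Let $\Theta$ be a bounded interval with nonempty interior, and let $\bar\theta=\sup_{\theta\in\Theta}|\theta|$.

(i) (Existence) If $(z^2-4)\bar\theta^2<1$, there is a finite $q_0$ such that the rule $1\{J\ge z^2+q_0^2\}$ is valid on $\Theta$. For $\alpha=0.05$ and every $\bar\theta$, the following rule is valid on $\Theta$:
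$$\text{report }\mathcal W\text{ if }J\ge z^2+144\,\bar\theta^2,\quad\text{and report }\mathcal F\text{ otherwise.}\tag{3}$$

(ii) (Nonexistence) If $(z^2-4)\bar\theta^2>1$, no rule that is valid on $\Theta$ satisfies $\lim_{\mu\to\infty}E_{\theta,\mu}w=1$ for every $\theta\in\Theta$.

With $\bar\rho^2=\bar\theta^2/(1+\bar\theta^2)$, the condition in (i) is $\bar\rho^2(z^2-3)<1$. It holds for every $\bar\rho<1$ when $z\le2$. At the 99% level it requires $\bar\rho$ to be below about $0.52$.

The constant 144 agrees with the numerical finding of Lee et al. (2020) that the 95% Wald interval is valid when $E(F)=1+\mu^2\ge142.6$. Their condition is on an unknown parameter, whereas (3) is a condition on the data.

### 4.4 Unrestricted Effects

The bound on the effect in Theorem 2 cannot be dropped, whatever the rule and whatever the level.

**Theorem 3.** If $w$ is valid on $\mathbb R$, then $w=0$ almost everywhere.

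The proof uses the very property that makes the Wald interval attractive, namely that it is always the shorter set.

There are two ways to relax the problem. The first is to allow a set assembled from parts of $\mathcal W$ and $\mathcal F$.

**Proposition 2.** Let $\alpha=0.05$ and
$$\mathcal S=\{\theta\in\mathcal W:144\,\theta^2\le J-z^2\}\cup\{\theta\in\mathcal F:144\,\theta^2>J-z^2\}.$$
Then $\mathcal S$ has coverage at least $0.95$ for all $\theta\in\mathbb R$ and $\mu>0$. It equals $\mathcal W$ whenever $F\ge195$.

This spliced set can be longer than $\mathcal F$ when $F<195$.

The second way is to tolerate a small undercoverage $\delta$. For $\beta\in(0,1)$, let
$$m_\beta(w)=\inf\{m>0:\ E_{\theta,\mu}w\ge\beta\text{ for all }\theta\in\mathbb R\text{ and }\mu\ge m\}.$$
This is the instrument strength that the rule needs in order to select the Wald interval with probability $\beta$.

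**Theorem 4.** For all $\alpha,\beta\in(0,1)$, as $\delta\downarrow0$,
$$\inf\{m_\beta(w)^2:\delta(w)\le\delta\}=\{1+o(1)\}\,\frac{\beta z^5\varphi(z)}{\delta}.$$
The bound is attained for all $\beta$ simultaneously by
$$w_{k,t_1}(T)=\min\Big\{1,\ kT^2\big(1-|t_1/T|^{z^2/2}\big)_+\Big\},\tag{4}$$
with $t_1=\delta^{-1/4}$ and a suitable $k=\{1-o(1)\}\,\delta/\{z^5\varphi(z)\}$.

The optimal rule thus selects the Wald interval with probability roughly proportional to $F$. By Proposition 1, a threshold for $F$ needs $m_\beta^2\sim z^4\varphi(z)^2/\delta^2$, which is of the wrong order.

## 5 Inference under CRE and ReM

We impose no condition on the fraction of compliers.

**Condition 1.** As $n\to\infty$:

1. $n_j/n\to\pi_j\in(0,1)$, and $\tau$ has a finite limit.
2. $n^{-1}\sum_i\{Y_i(0)^4+Y_i(1)^4+\|x_i\|^4\}$ is bounded.
3. The finite population covariance matrix of $(Y(1),Y(0),W(1),W(0),x)$ converges, and the limit of $\mathbb S_{xx}$ is nonsingular.
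4. Under this limiting matrix, for $j=0,1$, $Y(j)$ has positive residual variance given $(W(j),x)$. Also, $W(j)$ has either zero variance or positive residual variance given $x$.

Residuals here are from linear projections. Part 4 allows one-sided non-compliance with a vanishing fraction of compliers.

Suppose $\tau$ is known to lie in $[\tau_L,\tau_U]$. For outcomes in $[0,1]$ one may take $[-1,1]$. Define
$$\widehat I=\begin{cases}\text{Wald interval},&\text{if }J\ge z^2+144\max\{\theta(\tau_L)^2,\theta(\tau_U)^2\},\\ \text{FAR set},&\text{otherwise.}\end{cases}$$
Let $\widehat I_{\mathcal S}=\{t:\theta(t)\in\mathcal S\}$. If $V_YV_W=C_{YW}^2$, both sets are defined to be the FAR set.

**Theorem 5.** Let $\alpha=0.05$. Under Assumption 1, Condition 1, and either CRE or ReM, with the estimators of Section 3:

(i) (Asymptotic conservativeness) $\liminf_n\Pr(\tau\in\widehat I_{\mathcal S})\ge0.95$. If $\tau\in[\tau_L,\tau_U]$ for all $n$, then $\liminf_n\Pr(\tau\in\widehat I)\ge0.95$.

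(ii) (Efficiency) $\widehat I$ is never longer than the FAR set. If $n\tau_W^2\to\infty$, it equals the Wald interval with probability tending to one. If $\sqrt n\,\tau_W$ has a finite limit and $W(0)$ has positive limiting variance, that probability has a positive limit.

By contrast, the probability that the ZJZ procedure selects the Wald interval tends to zero whenever $\tau_W\to0$.

The next theorem shows that the known range is needed in the experiment itself, even if the first stage may use all the data.

**Theorem 6.** Consider CRE without covariates, with $n_1/n\to\pi_1\in(0,1)$. Suppose a procedure chooses between the Wald interval and the FAR set by an arbitrary, possibly randomized, function of the observed data. Suppose its coverage has limit inferior at least $1-\alpha$ along every sequence of populations satisfying Assumption 1 and Condition 1.

Fix $\zeta>0$ and $t\in\mathbb R$, and generate units independently as follows. Each is a complier with probability $\zeta/\sqrt n$, and otherwise an always-taker or a never-taker with equal probability. Independently of its type, $Y_i(0)\sim N(0,1)$, and each complier has effect $t$. Then the probability of choosing the Wald interval tends to zero.

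## 6 Discussion

For 95% inference on a bounded outcome, the two-stage idea works in the weak-instrument limit with no loss of coverage, provided the first stage uses the joint statistic. Without a bound on the effect, one must splice the two sets or accept some undercoverage, at the price given in Theorem 4.

Several limitations remain.

- The relative saving in length from the Wald interval is of order $1/F$. It is modest when the threshold in (3) is large.
- The threshold (3) is sufficient, and we do not claim that it is minimal. A smaller one can be computed from the function $\gamma$ in Lemma S2.
- We have not settled the boundary case $(z^2-4)\bar\theta^2=1$.
- We have not treated ReM without regression adjustment.
- The results for experiments are asymptotic, and we report no simulations.

---

# Supplementary Materials

Throughout, $\varepsilon$ is a standard normal variable, and $L$ is a positive constant that may change from line to line. A *loss* is the event $\theta\in\mathcal F\setminus\mathcal W$, and a *gain* is the event $\theta\in\mathcal W\setminus\mathcal F$.

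## S1 Lemmas and Their Proofs

**Lemma S1.** Let $w$ and $g$ be as in Theorem 1. For any confidence set $\mathcal C$ and any true $\theta$, almost surely
$$E\big[w\,(1\{\theta\in\mathcal F\}-1\{\theta\in\mathcal C\})\mid Q\big]\le g\big(\sqrt{Q^2+z^2}\big)\,\big\{1-\alpha-\Pr(\theta\in\mathcal C\mid Q)\big\}.$$

**Proof.** Let $g_0=g(\sqrt{Q^2+z^2})$. If $|S|\le z$, then $w\le g_0$ and the difference of indicators is nonnegative. If $|S|>z$, then $w\ge g_0$ and the difference is nonpositive. Replacing $w$ by $g_0$ therefore cannot decrease the product. Now take the conditional expectation. $\square$

The conditional coverage of the Wald interval given $Q=q$ is
$$\gamma(q,\theta)=\Pr\big(|\varepsilon||q-\theta\varepsilon|\le z\sqrt{q^2+\varepsilon^2}\big).$$
It is even in $q$ and in $\theta$, and $\gamma(q,0)\ge1-\alpha$.

**Lemma S2.** As $q\to\infty$, uniformly for bounded $\theta$,
$$\gamma(q,\theta)=1-\alpha+z^3\varphi(z)\{1-(z^2-4)\theta^2\}q^{-2}+O(q^{-3}).$$

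**Proof.** On $|s|\le\sqrt q$, the map $s\mapsto s(q-\theta s)/\sqrt{q^2+s^2}$ has derivative $1+O(q^{-1/2})$. Within this range the acceptance set is therefore an interval $[-b,a]$. Solving for its endpoints gives
$$a,\,b=z\pm z^2\theta/q+z^3(2\theta^2+1/2)/q^2+O(q^{-3}).\tag{S.1}$$
The event $|\varepsilon|>\sqrt q$ has exponentially small probability. Expand $\Phi(a)+\Phi(b)-1$ to second order, using $\varphi'(z)=-z\varphi(z)$. $\square$

Let $\kappa(u)=(1-\sqrt{1-4u})/(2u)=\sum_{k\ge0}c_ku^k$, where $c_k=\binom{2k}{k}/(k+1)$ are the Catalan numbers. Since $\kappa=1+u\kappa^2$, for $d>4z$ we have
$$\{s:|s||d-s|\le zd\}\supseteq[-b,a],\qquad a=z\kappa(z/d),\quad b=z\kappa(-z/d).\tag{S.2}$$

**Lemma S3.** If $\alpha=0.05$ and $|q|\ge12|\theta|$, then $\gamma(q,\theta)\ge0.95$.

**Proof.** Assume $\theta\neq0$, and set $d=|q/\theta|\ge12$ and $u=z/d$. Since $\sqrt{q^2+\varepsilon^2}\ge|q|$, (S.2) gives
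$$\gamma(q,\theta)\ge H(u):=\Phi\{z\kappa(u)\}+\Phi\{z\kappa(-u)\}-1,\qquad H(0)=0.95 .$$
The derivative $H'(u)$ has the sign of $G(u)-G(-u)$, where $G=\log\kappa'-z^2\kappa^2/2$. We use the identities
$$\kappa'=\frac{\kappa^2}{\sqrt{1-4u}},\qquad 2\log\kappa=\sum_{k\ge1}\frac1k\binom{2k}{k}u^k,\qquad \kappa^2=\sum_{k\ge0}c_{k+1}u^k .$$
They give $G(u)-G(-u)=2u\,P(u)$, where
$$P(u)=\sum_{k\text{ odd}}o_ku^{k-1},\qquad o_k=\frac1k\binom{2k}{k}+\frac{4^k}{2k}-\frac{z^2}{2}c_{k+1}.$$
Here $o_1=4-z^2>0$, $\,o_3=52/3-7z^2<-9.5$ and $o_5=152.8-66z^2<0$. Also $k^{-1}\binom{2k}{k}\le2c_k\le c_{k+1}$, so $o_k\le4^k/(2k)$. Hence, for $0<u\le1/6$,
$$P'(u)/u\le-19+32\sum_{k\ge7,\ k\text{ odd}}(2/3)^{k-3}=-19+32\cdot\tfrac{16}{45}<0 .$$
So on $[0,z/12]\subset[0,1/6]$, $H'$ changes sign at most once, from positive to negative. The minimum of $H$ is thus at an endpoint.

At $d=12$ we have $b=6(\sqrt{1+z/3}-1)>1.71489$ and $a=6(1-\sqrt{1-z/3})>2.46723$. Therefore $1-H(z/12)<0.043183+0.006809<0.05$. $\square$

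The next lemma relates the limit problem to a scalar one. For $v:\mathbb R\to[0,1]$ and $T\sim N(\mu,1)$, let
$$u_v(\mu)=E\big[v(T)\big(1\{|T-\mu|\le z\}-1\{|T||T-\mu|\le z\mu\}\big)\big].$$
In this scalar problem, a gain requires $|T|<\mu$. For $T\le-z$ we have $|T||T-\mu|>z\mu$. Therefore
$$\text{a gain can occur only if }-z<T<\mu-z.\tag{S.3}$$

**Lemma S4.**

(i) Let $\theta\ne0$, $d=|Q/\theta|$ and $T'=\operatorname{sgn}(Q/\theta)(Q/\theta-S)$. Given $Q$, $T'\sim N(d,1)$. Moreover $|T|=|\rho T'|$ and $|S|=|T'-d|$, and $\theta\in\mathcal W$ whenever $|T'||T'-d|\le zd$. Consequently, for an even rule $w(T)$,
$$\delta(w)\le\max\Big\{0,\ \sup_{0<r\le1,\ d>0}u_{w(r\,\cdot)}(d)\Big\}.$$

(ii) For any rule $w$ there is $v:\mathbb R\to[0,1]$ such that, for every $\mu>0$,
$$u_v(\mu)\le\delta(w),\qquad E\,v(\mu+\varepsilon)\ge\inf_\theta E_{\theta,\mu}w .$$
If $w$ depends only on $T$, one may take $v=w$.

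**Proof.** Part (i) follows from (1), the inequality $R\ge|Q|$, and the formula for $T$ in terms of $(Q,S)$. At $\theta=0$ there is no loss.

For (ii), let $v_x(t)=E\,w(t,x+\varepsilon)$. Choose $x_k\to\infty$ such that $v_{x_k}$ converges weak-$*$ in $L^\infty$ to some $v$. Fix $\mu$ and take $\theta=x_k/\mu$, so that $X=x_k+\varepsilon$. Then $|X-\theta T|/\theta\to|T-\mu|$ and $R/\theta\to\mu$. The indicators in (1) thus converge almost surely to those in $u_v$. Hence $U_w(x_k/\mu,\mu)\to u_v(\mu)$ and $E_{x_k/\mu,\mu}w\to E\,v(\mu+\varepsilon)$. $\square$

For the experiments, let $e_i(j)=(Y_i(j),W_i(j))^\top-B_j^\top x_i$, where $B_j$ is the finite population least squares slope. Let $\Gamma_j$ and $\Gamma$ be the limiting covariance matrices of $e(j)$ and of $e(1)-e(0)$. Put $\Sigma=\Gamma_1/\pi_1+\Gamma_0/\pi_0$. The next lemma is a vector form of results in Li and Ding (2020).

**Lemma S5.** Under Condition 1 and CRE or ReM,
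$$\sqrt n\,(\widehat\tau_Y-\tau_Y,\ \widehat\tau_W-\tau_W)\overset{d}{\to}N(0,\Sigma-\Gamma).$$
The covariance estimate equals $\sum_i\omega_i^2\widehat e_i\widehat e_i^\top$, where $\widehat e_i$ are the least squares residuals and $\max_i\big|n_{Z_i}|\omega_i|-1\big|\overset{p}{\to}0$. After multiplication by $n$, it converges in probability to $\Sigma$.

**Proof.** We use Theorem 5 of Li and Ding (2017). It states that under CRE, a vector difference in means, centered and multiplied by $\sqrt n$, is asymptotically normal with the limit of its exact covariance matrix. Its hypotheses are that the arm proportions have positive limits, the finite population covariances converge, and the largest squared deviation is $o(n)$.

These hold for $(e(j),x)$. The resulting limits of $\widehat\tau_e$ and $\widehat\tau_x$ are independent, because each $e(j)$ is uncorrelated with $x$. ReM conditions on an event determined by $\widehat\tau_x$, whose limit has positive probability and a null boundary. So $\widehat\tau_e$ has the same limit under ReM, and $o_p$ and $O_p$ statements carry over from CRE.

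By Chebyshev's inequality and the fourth-moment bound, the within-arm first and second moments are consistent. Hence so are the fitted slopes. The arm means of the covariates satisfy $\bar x_j=O_p(n^{-1/2})$, so $(\widehat\tau_Y,\widehat\tau_W)^\top=\widehat\tau_e+o_p(n^{-1/2})$.

In arm $j$ the regression weights are $\omega_i=\pm n_j^{-1}\{1-\bar x_j^\top\widehat{\mathbb S}_j^{-1}(x_i-\bar x_j)\}$, where $\widehat{\mathbb S}_j$ is the within-arm covariance of $x$ with divisor $n_j$. Since $\max_i\|x_i\|=O(n^{1/4})$, the remaining claims follow. $\square$

## S2 Proofs of Theorems and Propositions

**Proof of Proposition 1.** (i) Use the notation of Lemma S4(i). Suppose that a loss occurs and $|T|>t_0$. Then $|T'|>t_0\ge z$, $\,|T'-d|\le z$ and $|T'||T'-d|>zd$. These force $T'>\max(t_0,d)$.

Put $y=T'-d$. Then $yT'>z(T'-y)$, so $zt_0/(t_0+z)<y\le z$. Given $Q$, $y$ is standard normal, which gives the upper bound.

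For the lower bound, apply Lemma S4(ii) at $\mu=t_0^2/(t_0+z)$. By (S.3), no gain occurs where $w=1$. A loss occurs whenever $t_0<T\le\mu+z$, and this event has the stated probability.

(ii) By symmetry take $\theta>0$. Write $Q=r+\varepsilon$ with $r=t_0\sqrt{1+\theta^2}$. Outside an event of probability $o(1/r)$, we have $|\varepsilon|\le\log r$ and (S.1) applies. A loss is then $-z\le S<-b$, and a gain is $z<S\le a$. Each has conditional probability $\{1+o(1)\}z^2\varphi(z)\theta/r$.

The event $T>t_0$ is the event $\varepsilon>\theta S$. Its probability tends to $\Phi(z\theta)$ given a loss and to $\Phi(-z\theta)$ given a gain. Finally, $\theta/r=|\rho|/t_0$. $\square$

**Proof of Theorem 1.** Sufficiency is Lemma S1. For necessity, let $w$ be safe.

*Step 1: an inequality along lines.* Fix $\theta$ and write $w$ in the coordinates $(Q,S)$. We claim that $w(q,s)\le w(q,s')$ for almost all $(q,s,s')$ with $|s|<z<|s'|$.

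Suppose not. Then there are a rational $c$ and a set of $q$ of positive measure on which
$$A_q=\{|s|<z:w(q,s)>c\},\qquad A'_q=\{|s|>z:w(q,s)<c\}$$
have positive normal probabilities $p_q$ and $p'_q$. Let $h_q=\min(p_q,p_q')$.

Define $\mathcal C$ by changing $\mathcal F$ only at the point $\theta$, and only for these $q$. On $A_q$, delete $\theta$ with probability $h_q/p_q$. On $A'_q$, add it with probability $h_q/p'_q$. Then $\mathcal C$ is conditionally valid. Switching to it loses conditional coverage $h_q\{E(w\mid A_q)-E(w\mid A_q')\}>0$, which contradicts safety.

*Step 2: a relation between points.* For distinct points, write $\xi\prec\xi'$ if $|\xi\cdot e|<z<|\xi'\cdot e|$, where $e=(\xi'-\xi)/|\xi'-\xi|$. This relation is open.

The map $(\theta,q,s,s')\mapsto(\xi,\xi')$ is a diffeomorphism from $\{s\ne s'\}$ onto the pairs with different $X$-coordinates. By Step 1, $w(\xi)\le w(\xi')$ for almost all pairs with $\xi\prec\xi'$. Averaging over small balls extends this to all such pairs of Lebesgue points of $w$.

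The intermediate points of a finite chain $\xi\prec\cdots\prec\xi'$ can be perturbed to Lebesgue points. So the inequality holds for any two Lebesgue points joined by a chain.

*Step 3: chains exist whenever $|\xi'|>\max(|\xi|,z)$.* A step along a line from coordinate $s$ to coordinate $s'$ increases the squared radius by $s'^2-s^2$. By choosing the line and $s'$, one step from $\xi$ can reach any radius above $\max(|\xi|,z)$.

The predecessors of $\xi'$ form an open set containing points of radius arbitrarily close to $|\xi'|$. Choose a circle that meets this set, with radius $R_1>\max(|\xi|,z)$ and with $\arcsin(z/R_1)/\pi$ irrational.

Let $\Psi$ rotate each point $\eta$ with $|\eta|>z$ through the angle $2\arcsin(z/|\eta|)$. It maps one end of a chord of length $2z$ to the other end. Each such $\eta$ therefore has successors arbitrarily close to $\Psi(\eta)$. Since $\Psi$ is continuous, the closure of the set reachable from $\xi$ is mapped into itself on $\{R>z\}$.

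This closure contains a point of radius $R_1$, and the orbit of that point is dense in the circle. Hence some point reachable from $\xi$ is a predecessor of $\xi'$.

*Step 4.* For $r>z$, let $g(r)$ be the supremum of $w$ over Lebesgue points of radius less than $r$. By Steps 2 and 3, $g(R)\le w\le g(R+)$ at Lebesgue points with $R>z$. So $w=g(R)$ there, except on countably many circles. By the definition of $g$, $w\le g(z+)$ almost everywhere on the disc. $\square$

**Proof of Theorem 2.** (i) By Lemma S2, there is $q_0$ such that $\gamma(q,\theta)\ge1-\alpha$ whenever $|q|\ge q_0$ and $|\theta|\le\bar\theta$. For $\alpha=0.05$, Lemma S3 allows $q_0=12\bar\theta$. Apply Lemma S1 with $\mathcal C=\mathcal W$, noting that $g(\sqrt{Q^2+z^2})=1\{|Q|\ge q_0\}$. The conclusion also holds at $\mu=0$.

(ii) Use polar coordinates $\mu(1,\theta)=r(\cos\psi,\sin\psi)$ and $\xi=R(\cos\hat\psi,\sin\hat\psi)$. Choose $\psi_0$ and a small $\eta>0$ such that $|\psi-\psi_0|\le3\eta$ implies $\tan\psi\in\Theta$ and $(z^2-4)\tan^2\psi>1$.

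Let $\ell$ and $h$ be smooth probability densities supported on $|\psi-\psi_0|\le\eta$ and on $[1,2]$. Let $\bar U_N(w)$ be the average of $U_w$ under the prior $\ell(\psi)N^{-1}h(r/N)$. By Lemma S2, $\bar U_N(1)\ge1/(LN^2)$ for large $N$.

Let $E_N=\{N/2\le R\le3N,\ |\hat\psi-\psi_0|\le2\eta\}$. Its complement has exponentially small probability on the support of the prior. Hence
$$\bar U_N(1-w)=\int_{E_N}(1-w)K_N\,d\xi+o(N^{-2}),$$
where
$$K_N(\xi)=\int\big(1\{\tan\psi\in\mathcal F\}-1\{\tan\psi\in\mathcal W\}\big)\varphi(S)\,\ell(\psi)\,h_N(Q)\,d\psi .$$
Here $h_N$ is the convolution of $\varphi$ with $N^{-1}h(\cdot/N)$, so $h_N=O(N^{-1})$ and $h_N'=O(N^{-2})$.

Substitute $y=R\sin(\psi-\hat\psi)=-S$, so that $Q=\sqrt{R^2-y^2}$. The set $\mathcal F$ becomes $[-z,z]$. The interval $\mathcal W$ becomes
$$|y|\le z\big\{\sqrt{1-y^2/R^2}-y\tan\hat\psi/R\big\},$$
with endpoints $\pm z-z^2\tan\hat\psi/R+O(N^{-2})$. The rest of the integrand becomes
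$$f(y)=\varphi(y)\,\ell\{\hat\psi+\arcsin(y/R)\}\,h_N(Q)/Q .$$
For bounded $y$, both $f$ and $f'$ are $O(N^{-2})$, and $f(z)-f(-z)=O(N^{-3})$. Therefore, uniformly on $E_N$,
$$K_N=\frac{z^2\tan\hat\psi}{R}\{f(z)-f(-z)\}+O(N^{-4})=O(N^{-4}).$$

Now suppose $E_{\theta,\mu}w\to1$ for each $\theta\in\Theta$. Take the uniform prior on $|\psi-\psi_0|\le3\eta$, $N/4\le r\le4N$. Its mixture density is at least $1/(LN^2)$ on $E_N$. By dominated convergence, $\int_{E_N}(1-w)\,d\xi=o(N^2)$.

It follows that $\bar U_N(w)=\bar U_N(1)-o(N^{-2})>0$ for large $N$. So $w$ is not valid on $\Theta$. $\square$

**Proof of Theorem 3.** Let $\mu\downarrow0$, and write $E_0$ for expectation under $\xi\sim N(0,I_2)$. Validity gives, for every $\theta$,
$$E_0[w\,1\{\theta\in\mathcal F\setminus\mathcal W\}]\le E_0[w\,1\{\theta\in\mathcal W\setminus\mathcal F\}].\tag{S.4}$$
If $\theta\in\mathcal W\setminus\mathcal F$, then $|S|>z$, and (1) gives $|Q-\theta S|\le R$. Hence $z|\theta|\le2R$, and so $\mathcal W\setminus\mathcal F$ has Lebesgue measure at most $4R/z$.

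Integrating (S.4) over $\theta$ gives
$$E_0\big[w\,|\mathcal F\setminus\mathcal W|\big]\le E_0\big[w\,|\mathcal W\setminus\mathcal F|\big]<\infty .$$
Almost everywhere, $|\mathcal F\setminus\mathcal W|-|\mathcal W\setminus\mathcal F|=|\mathcal F|-|\mathcal W|>0$. Thus $w=0$ almost everywhere. $\square$

**Proof of Proposition 2.** At the true $\theta$, membership in $\mathcal S$ is decided by rule (3) with $\bar\theta=|\theta|$. Lemmas S1 and S3 give the coverage.

If $F\ge195$, then $|T|\ge12+z$, and $|X|\le\sqrt{J-z^2}$. By (2), every point of $\mathcal F\cup\mathcal W$ has absolute value at most
$$\frac{|XT|+z\sqrt{J-z^2}}{T^2-z^2}\le\frac{\sqrt{J-z^2}}{|T|-z}\le\frac{\sqrt{J-z^2}}{12}.$$
Hence $\mathcal S=\mathcal W$. $\square$

**Proof of Theorem 4.**

*Upper bound.* Let $c=2-z^2/2$ and $w=w_{k,t_1}$, with $t_1$ large. If $\mu\le t_1-z$, then $w$ vanishes whenever a loss occurs, so $u_w(\mu)\le0$.

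Otherwise, use (S.2) with $d=\mu$. Since $w$ is nondecreasing on $(0,\infty)$,
$$u_w(\mu)\le w(\mu+z)\{\Phi(z)-\Phi(b)\}-w(\mu-a)\{\Phi(a)-\Phi(z)\}.$$
Here $a,b=z\pm z^2/\mu+2z^3/\mu^2+O(\mu^{-3})$. The two probabilities therefore equal $z^2\varphi(z)\mu^{-1}\{1\mp cz/\mu+O(\mu^{-2})\}$, respectively. Put $h(t)=t^{-c}w(t)$. Since $w(t)\le kt^2$,
$$u_w(\mu)\le z^2\varphi(z)\mu^{c-1}\{h(\mu+z)-h(\mu-a)\}+O(k/\mu).$$

We have $h(t)=\min\{t^{-c},\,k(t^{z^2/2}-t_1^{z^2/2})_+\}$. Both branches satisfy $h'(t)\le k(z^2/2)t^{1-c}$. For the first branch this holds because $kt^2\ge1$ there and $-c<z^2/2$. Hence
$$\sup_\mu u_w(\mu)\le kz^5\varphi(z)(1+L/t_1),$$
with $L$ depending only on $\alpha$.

For $0<r\le1$ we have $w_{k,t_1}(r\,\cdot)=w_{kr^2,\,t_1/r}$. By Lemma S4(i), the same bound holds for $\delta(w)$. Take $t_1=\delta^{-1/4}$ and choose $k$ to make this bound equal to $\delta$.

The selection probability $E_{\theta,\mu}w$ does not depend on $\theta$ and increases with $\mu$. At $\mu=y/\sqrt k$ it tends to $\min(1,y^2)$. So $m_\beta(w)^2\sim\beta/k$.

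*Lower bound.* Let $\delta(w)\le\delta$ and $m>m_\beta(w)$. Lemma S4(ii) gives $v$ such that $u_v(\mu)\le\delta$ for all $\mu>0$, and $E\,v(\mu+\varepsilon)\ge\beta$ for all $\mu\ge m$.

We first show that for each fixed $t$ there is a constant $L_t$, depending only on $t$ and $\alpha$, with
$$\int_{-z}^{t}v\le L_t\,\delta.\tag{S.5}$$
Letting $\mu\downarrow0$ gives $\int_{-z}^zv\varphi\le\delta$, which is the case $t=z$.

Suppose (S.5) holds for some $t\ge z$. For $\mu\le t+z$, (S.3) bounds the expected gain by $L_t\delta$. So the expected loss is at most $(L_t+1)\delta$. A point $T\in[z,t+z]$ is a loss for all $\mu\in(T-z,\,T^2/(T+z))$. This interval lies in $(0,t+z]$ and has length $z^2/(T+z)$. Integrating over $\mu$ gives
$$\frac{z^2\varphi(z)}{t+2z}\int_z^{t+z}v\le(t+z)(L_t+1)\delta .$$
This proves (S.5) by induction.

Next fix $p\in(-1,\,z^2/2-1)$ and $\eta>0$. Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,1]$ and to 0 on $[1+\eta,\infty)$. Put $\lambda(\mu)=\mu^p\chi(\mu/m)$. By Fubini's theorem, $\int_0^\infty u_v\lambda=\int vK$ for a kernel $K$ that does not depend on $v$. This kernel vanishes for $t\le-z$ and is bounded on bounded intervals, uniformly in $m$. For $t>z$,
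$$K(t)=\int_{zt/(t+z)}^{z}\varphi(y)\lambda(t-y)\,dy-\int_z^{zt/(t-z)}\varphi(y)\lambda(t+y)\,dy .$$
The two normal integrals $\int\varphi(y)\,dy$ over these ranges have sum $2z^2\varphi(z)/t+O(t^{-2})$. Their difference is $z^3\varphi(z)(z^2-2)/t^2+O(t^{-3})$. Also $\lambda^{(j)}(t)=O(t^{p-j})$ for $j\le2$, uniformly in $m$. Taylor's formula then gives
$$K(t)=z^3\varphi(z)\,t^{p-2}\big\{(z^2-2-2p)\chi(t/m)-2(t/m)\chi'(t/m)\big\}+O(t^{p-3}).$$

Since $z^2-2-2p>0$, we have $K\ge0$ on $[t_*,m]$, for some $t_*$ independent of $m$. Also $K=0$ beyond $(1+\eta)m+z$. Put $f(y)=-y^{p-1}\chi'(y)\ge0$. Using (S.5) on $[-z,t_*]$, we obtain for large $m$
$$\delta\,\frac{\{(1+\eta)m\}^{p+1}}{p+1}\ \ge\ \int vK\ \ge\ -L\delta+2z^3\varphi(z)\,m^{p-1}\Big\{\int v(my)f(y)\,dy-L/m\Big\}.$$

The function $f$ is smooth and supported in $[1,1+\eta]$. Therefore
$$\int v(my)f(y)\,dy\ge\int E\,v(my+\varepsilon)f(y)\,dy-L/m\ge\beta\int f-L/m .$$
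Since $p+1>0$, it follows that
$$\delta m^2\ge2(p+1)z^3\varphi(z)\,\beta\,(1+\eta)^{-p-1}\Big(\int f\Big)\{1-o(1)\}.$$
Here $o(1)$ refers to $m\to\infty$ and is uniform in $w$ and $\delta$.

This holds for every large $m>m_\beta(w)$. It therefore forces $m_\beta(w)\to\infty$ as $\delta\to0$, and then applies with $m\downarrow m_\beta(w)$. Finally let $\eta\downarrow0$, so that $\int f\to1$, and let $p\uparrow z^2/2-1$. $\square$

*Remark.* The randomization in (4) is not essential. One may instead report $\mathcal W$ when the fractional part of $\nu X$ is less than $w(T)$. For fixed $T$, each event in (1) is a union of at most two intervals in $X$. All the probabilities above therefore change by $O(1/\nu)$, uniformly in the parameters.

**Proof of Theorem 5.** Evaluate $S$ and $Q$ at $\theta_n=\theta(\tau)$. We have
$$S=\frac{\widehat\tau_Y-\tau\widehat\tau_W}{(V_Y-2\tau C_{YW}+\tau^2V_W)^{1/2}},$$
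and we use this as the definition of $S$ when the covariance estimate is singular. By Lemma S5 and part 4 of Condition 1, $S\overset{d}{\to}N(0,\sigma^2)$ for some $\sigma^2\le1$. It suffices to argue along subsequences on which $\sqrt n\,\tau_W\to\zeta\in[0,\infty]$.

*Case 1: $W(0)$ and $W(1)$ both have limiting variance zero.* Let $f_j$ be the proportion of the rarer observed value of $W$ in arm $j$. Then $f=f_0+f_1\overset{p}{\to}0$. The following bounds hold with probability tending to one.

By Hölder's inequality, the fitted slope of $W$ in arm $j$ has norm at most $Lf_j^{3/4}$. The residuals of $W$ in that arm thus have mean square between $f_j/2$ and $f_j$, and empirical $L^{4/3}$ norm at most $Lf_j^{3/4}$. The residuals of $Y$ have bounded empirical $L^4$ norm. By Lemma S5,
$$f/L\le nV_W\le Lf,\qquad n|C_{YW}|\le Lf^{3/4},\qquad nV_Y\ge1/L .$$
On $\{f>0\}$, the covariance estimate is therefore nonsingular, and $|\theta(t)|\le Lf^{1/4}$ for bounded $t$.

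Since $|Q-\theta_nS|\le\sqrt{1+\theta_n^2}\,R$, both sets in (1) contain $\theta_n$ when $|S|\sqrt{1+\theta_n^2}\le z$. On $\{f=0\}$ the FAR set is reported. So the limiting coverage is at least $0.95$, whichever set is chosen.

*Case 2: some $W(j)$ has positive limiting variance.* By part 4 of Condition 1, $\Gamma_j$ is positive definite, and hence so is $\Sigma$. Thus $\theta_n$, $\theta(\tau_L)$ and $\theta(\tau_U)$ converge in probability. Let $\theta$ be the limit of $\theta_n$. Because $\theta(\cdot)$ is affine, $|\theta|$ is at most the larger of the other two limits in absolute value when $\tau\in[\tau_L,\tau_U]$.

If $\zeta=\infty$, then $|Q|\overset{p}{\to}\infty$ and $|Q-\theta_nS|/R\overset{p}{\to}1$. Both sets then cover $\tau$ on an event of limiting probability at least $0.95$.

If $\zeta<\infty$, then $\tau_W\to0$. By Assumption 1 and the Cauchy–Schwarz inequality, $n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}^2\le L\sqrt{\tau_W}\to0$. The same holds for $W$, so $\Gamma=0$. Lemma S5 now gives $(T,X)\overset{d}{\to}N(\mu(1,\theta),I_2)$ for some $\mu\ge0$. The events in (1) and (3) have null boundaries. The coverage of $\widehat I$ therefore converges to that of rule (3), and the coverage of $\widehat I_{\mathcal S}$ converges to that of $\mathcal S$. Theorem 2(i) and Proposition 2, whose proofs include $\mu=0$, complete part (i).

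For part (ii), the comparison of lengths follows from (2) and the sentence before it. Suppose $n\tau_W^2\to\infty$. When $V_W>0$, we have $J\ge T^2\overset{p}{\to}\infty$, while the threshold is $O_p(1)$. When $V_W=0$ and $\widehat\tau_W\neq0$, the two sets coincide. This proves the second claim. The last claim follows from the Gaussian limit in Case 2. $\square$

**Proof of Theorem 6.** Let $P_0$ be the law of the observed data when $\zeta=0$. Under $P_0$, the variables $W_i\sim\text{Bernoulli}(1/2)$ and $Y_i\sim N(0,1)$ are independent of each other and of the assignment. Relative to $P_0$, the observation from a complier with effect $t$ has density
$$\ell_i=2\cdot1\{W_i=Z_i\}\exp\{Z_i(tY_i-t^2/2)\}.$$
Given the assignment, the $\ell_i$ are independent, with mean one and bounded variance.

Generate a population with $\zeta=0$, and turn one uniformly chosen unit into a complier with effect $t$. Almost surely, the resulting sequence of populations satisfies Assumption 1 and Condition 1 with $\tau=t$. By Fatou's lemma, the unconditional coverage has limit inferior at least $1-\alpha$.

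The likelihood ratio of these data to $P_0$ is $n^{-1}\sum_i\ell_i$, which tends to one in $L^1$. So for every $t$, the reported set contains $t$ with $P_0$-probability at least $1-\alpha-o(1)$.

Under $P_0$, we have $(T,X)\overset{d}{\to}N(0,I_2)$ and $\theta(t)\overset{p}{\to}t/2$. Let $D_n$ indicate that the Wald interval is chosen. Along any subsequence, there is a further one on which $((T,X),D_n)$ converges in distribution to some $(\xi,D)$. The rule $w(\xi)=\Pr(D=1\mid\xi)$ then satisfies (S.4) for all $\theta$. The proof of Theorem 3 gives $w=0$ almost everywhere. Hence $P_0(D_n=1)\to0$.

For $\zeta>0$, the likelihood ratio to $P_0$ is $\prod_i\{1+\zeta n^{-1/2}(\ell_i-1)\}$. Its second moment under $P_0$ is bounded. By the Cauchy–Schwarz inequality, $\Pr(D_n=1)\to0$ in this model as well. $\square$
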